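# THE NUMBER OF COORDINATES HARMED IN ESTIMATING THE MEAN OF A MULTIVARIATE NORMAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## SECTION 1
## INTRODUCTION

We treat two questions about estimating $\theta$ from $X\sim N_p(\theta,I_p)$ under squared error. Say that an estimator *harms* coordinate $i$ at $\theta$ if its mean squared error for $\theta_i$ exceeds that of $X_i$. How few coordinates need an estimator harm if it is to dominate $X$? How much total risk can it save if it never harms more than $k$ coordinates at once? Section 2 answers the first question. Sections 3 and 4 answer the second for large $p$.

Stein [18] showed that $X$ is inadmissible for $p\ge3$, and James and Stein [13] exhibited a better estimator. Baranchik [1, section 2.4] computed its risk in each coordinate and observed that gains in some coordinates pay for losses in others; see also [17] and [7]. Efron and Morris [9] limited the *size* of these losses, and related restrictions are studied in [3] and [14]. Brown [5] asked for improvement under several weighted losses at once. To our knowledge, the best trade-off between the total saving and the *number* of losses has not been determined. The James–Stein estimator can harm half the coordinates. If its constant is reduced until it harms at most $k$, it saves at most $4(k-1)$ out of a total risk of $p$ (section 2.1).

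We prove the following.

(i) For every $p\ge3$, an explicit estimator dominates $X$ and is strictly better in every coordinate, except possibly the one with the largest $|\theta_i|$.

(ii) As $p\to\infty$, the largest saving at a point by an estimator that never harms more than one coordinate is asymptotic to
$$\frac2\pi\,p\sqrt{\frac{\log\log p}{\log p}}.$$
If the saving is averaged over independent $N(0,A)$ means, with $A>0$ fixed, the optimum is asymptotic to $4p/\sqrt{\pi A(1+A)\log p}$.

(iii) For $k=p^{1-\beta+o(1)}$ we find the optimal saving with its exact constant. We do so at a point for every $\beta\in[0,1]$ other than $\frac12$, and under the $N(0,A)$ prior for every $\beta\in(0,1]$. The upper bounds hold for all estimators that harm at most $k$ coordinates, and minimax estimators attain them asymptotically. Saving a fixed fraction of the risk at a point requires $k$ of order at least $\sqrt p$. Doing so under the prior requires $k$ of order $p$.

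The constants depend on how far from the origin $k$ means can be placed without being detectable. At a point, this distance is Ingster's detection boundary [12], [8]. Under a normal prior it has four phases. Two agree with the boundary of Cai, Jeng and Jin [6]. The other two appear to be new, and arise because the remaining means can be rearranged to conceal the large ones.

## SECTION 2
## IMPROVING EVERY COORDINATE BUT ONE

### 2.1 The problem.

For an estimator $\delta$, define the savings
$$\gamma_i(\theta)=1-E_\theta(\delta_i-\theta_i)^2,\qquad \Gamma(\theta)=\sum_i\gamma_i(\theta).$$
Thus $\delta$ is minimax when $\Gamma\ge0$ everywhere. It *harms at most $k$ coordinates* if, at every $\theta$, at most $k$ of the $\gamma_i(\theta)$ are negative.

An estimator that never harms any coordinate saves nothing. Indeed, with the other means fixed, $\delta_i$ is a randomized estimator of $\theta_i$ from $X_i$, and $X_i$ is admissible [11].

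We use the following notation.

- $\ell=\log p$, $Z=X-\theta$ and $M=\max_i|\theta_i|$.
- Coordinate $i$ is *leading* if $|\theta_i|>|\theta_j|$ for all $j\neq i$. There is at most one such coordinate.
- $X_{-i}$ is $X$ with its $i$th coordinate removed.
- $\phi$ and $\bar\Phi$ are the standard normal density and upper tail.
- $G_A=N(0,A)$, and $G_0$ is the point mass at zero. The *average saving* is $\int\Gamma\,dG_A^{\,p}$, which for $A=0$ is $\Gamma(0)$.

The value $A\ge0$ is fixed in all limits. Positive constants $c,C$ may depend on fixed parameters, but not on $p$, on $\theta$, or on the length $L$ used below.

If $\delta=X-g(X)$, Stein's identity [19] gives
$$\gamma_i=E\,(2\,\partial_ig_i-g_i^2).\tag{2.1.1}$$

Consider the James–Stein choice $g=aX/\|X\|^2$, $a>0$. Let $\theta\to\infty$ with $j$ equal nonzero coordinates. For those coordinates, (2.1.1) gives
$$\|\theta\|^2\gamma_i\to2a-(4a+a^2)/j,$$
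which is negative when $j<2+a/2$. So every such estimator can harm two coordinates. To harm at most $k<p$ it must have $a\le2(k-1)$, and then
$$\Gamma=\{2a(p-2)-a^2\}E\|X\|^{-2}\le4(k-1).$$

### 2.2 An estimator which can harm only the leading coordinate.

The idea is to let the other observations supply a probable upper bound for $|\theta_i|$. Put
$$U_i=6+\max(24,\|X_{-i}\|_\infty),\qquad 
\delta_i^0=\Big(1-\frac1{4\max(X_i^2,U_i^2)}\Big)X_i .\tag{2.2.1}$$
Order statistics were used for a different purpose in the truncated estimator of [19].

**Theorem.** *There is an absolute constant $c>0$ such that, for all $p\ge3$ and all $\theta$, the savings of $\delta^0$ satisfy*
$$\Gamma^0(\theta)\ge\frac{cp}{\ell+M^2},\qquad 
\gamma_i^0(\theta)\ge\frac c{\ell+M^2}\quad\text{for every non-leading } i.\tag{2.2.2}$$

**Proof.** Let $D_i$ be the integrand in (2.1.1). Then $D_i\ge7/(16U_i^2)$ if $|X_i|<U_i$, and $D_i=-9/(16X_i^2)$ if $|X_i|>U_i$.

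The second case occurs for at most one $i$. When it does, $|X_i|>30$, and $U_j=|X_i|+6\le1.2|X_i|$ for all $j\ne i$. Hence
$$\sum_jD_j\ge\{0.3(p-1)-9/16\}/X_i^2\ge p/(100X_i^2).$$
In every case, therefore, $\sum_j D_j\ge p/\{100(30+\|X\|_\infty)^2\}$. Jensen's inequality and $E\|Z\|_\infty\le\sqrt{2\log 2p}$ give the first assertion.

Now let $j\ne i$ have $|\theta_j|\ge|\theta_i|$. Let $V$ be $U_i$ with $X_j$ replaced by $\theta_j$, so that $V$ is independent of $(Z_i,Z_j)$. We have $|U_i-V|\le|Z_j|$ and $U_i,V\ge30$. Thus both $U_i/V$ and $V/U_i$ are at most $Q=1+|Z_j|/30$.

The event $|X_i|>U_i$ implies $|Z_i|+|Z_j|\ge6$, which has probability at most $2e^{-9}$. Since $D_i\ge U_i^{-2}(\frac7{16}-1\{|X_i|>U_i\})$,
$$\gamma_i^0\ge EV^{-2}\Big[\tfrac7{16}EQ^{-2}-(2e^{-9}EQ^4)^{1/2}\Big]\ge\tfrac13EV^{-2},$$
where we used $EQ^{-2}\ge0.9$ and $EQ^4\le2$. Finally $V\le30+M+\|Z\|_\infty$, and Jensen's inequality applies again. Q.E.D.

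### 2.3 A bound for a single mean.

To find the best saving we need to know what a bound $|\theta_i|\le L$ is worth. In this subsection and the next, $X\sim N(u,1)$ is a scalar, and an estimator $d$ has saving $\Delta(u)=1-E_u(d-u)^2$. Define
$$V_0(L)=\frac4\pi\,\frac{\sqrt{\log L}}L,\qquad V_A(L)=\frac8{L\sqrt{2\pi A}}\quad(A>0).\tag{2.3.1}$$
A saving that is uniform over $[-L,L]$ has order only $L^{-2}$ [2]. The larger values (2.3.1) come from concentrating it near zero.

**Lemma.** *As $L\to\infty$, uniformly over estimators with $|d|\le L$ and $\Delta\ge-L^{-3}$ on $[-L,L]$,*
$$\int_{|u|\le\sqrt L}\Delta^+\,dG_A\le(1+o(1))V_A(L).$$

The proof begins with the differential inequality method of [11]. It then adapts the extremal property of the Fejér kernel among nonnegative band-limited functions [4].

**Proof.** Put $g(x)=x-d(x)$, $\bar g(u)=E_ug$ and $v(u)=E_ug^2\ge\bar g(u)^2$. Then $\Delta+v=2\bar g'$.

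Let $T=\sqrt L$. Let $\chi$ equal 1 on $[-T,T]$, fall linearly to 0 at $\pm L$, and vanish beyond. Integration by parts gives $\int\chi^2(\Delta+v)=-4\int\chi\chi'\bar g$. On $T<|u|<L$ we have $-4\chi\chi'\bar g-\chi^2v\le4\chi'^2$. It follows that
$$\int_{-T}^T(\Delta^++v)\,du\le\frac8{L-T}+2L^{-2}=\frac{8+o(1)}L.\tag{2.3.2}$$
This proves the lemma for $A>0$.

For $A=0$, put $w=\log L$, $\kappa=w^2/(1+w^2)$, and
$$R(u)=2\bar g'(u)e^{-u^2/2w^2}.$$
This is a Schwartz function. Both $|\bar g'|$ and $v$ are at most $C(L+|u|)^2$. So the range $|u|>T$ contributes less than any power of $1/L$ to the sums and integrals below. In particular, writing $\hat R(\xi)=\int R(u)e^{-i\xi u}du$, we have $\hat R(0)\le(8+o(1))/L$.

A Gaussian integration gives $\hat R(\xi)=-2\int gI_\xi'\,dx$, where
$$I_\xi(x)=\int\phi(u-x)e^{-u^2/2w^2-i\xi u}du
=\sqrt\kappa\,\exp\Big(-\frac{x^2}{2(1+w^2)}-i\kappa\xi x-\frac{\kappa\xi^2}2\Big).$$
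By (2.3.2), $\int g^2I_0\,dx=\int v\,e^{-u^2/2w^2}du=O(1/L)$. The Cauchy–Schwarz inequality then yields
$$|\hat R(\xi)|\le C(w/L)^{1/2}(1+|\xi|)e^{-\kappa\xi^2/2}.$$
Fix $\varepsilon>0$ and take $K=(1+\varepsilon)\sqrt{\log L}$. Then $\sum_{j\ne0}|\hat R(jK)|=o(1/L)$, and Poisson summation gives
$$\frac{2\pi}K\sum_jR(2\pi j/K)=\sum_j\hat R(jK)\le\frac{8+o(1)}L.$$
Since $2\bar g'\ge\Delta$, the left side is at least $(2\pi/K)\Delta(0)-O(wL^{-3})$. As $\varepsilon$ is arbitrary, the lemma follows. Q.E.D.

### 2.4 Attaining the bound for a single mean.

**Lemma.** *Given $\varepsilon>0$, there are $a,b>0$ and, for all large $L$, a bounded function $g_L$ such that the saving $\Delta_L$ of $X-g_L(X)$ satisfies*
$$\Delta_L(u)\ge a/L^2\quad(|u|\le L),\qquad \Delta_L(u)\ge-b/u^2\quad(|u|>L).\tag{2.4.1}$$
*Moreover, for each fixed $A\ge0$ and all large $L$, we have $\int\Delta_L\,dG_A\ge(1-\varepsilon)V_A(L)$.*

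**Proof.** Fix a small $\eta>0$. Let $\psi$ be odd, with
$$\psi(y)=\frac2{(1+2\eta)(1+2\eta-y)}\qquad(0<y\le1+\eta).$$
Continue it linearly to $\psi(2)=0$, and by zero thereafter. Put $\psi_0=\psi(0+)=2/(1+2\eta)^2$. Outside a finite set, the function $\Psi=2\psi'-(1+\eta)\psi^2$ is bounded, vanishes for $|y|>2$, and exceeds a positive constant $2a$ for $|y|<1+\eta$.

We next reshape the jump of $\psi$ at zero. Choose an even probability density $J$ with $J(0)\ge(1-\eta)/2\pi$ whose Fourier transform is smooth and supported in $[-1,1]$. The normalized squared transform of a smooth even approximation to $1_{[-1/2,1/2]}$, supported in that interval, will do.

Let $K=(1-\eta)\sqrt{\log L}$, and let $j_K$ have Fourier transform $\hat J(\xi/K)e^{\xi^2/2}$. Then
$$E_uj_K(X)=KJ(Ku),\qquad\int j_K=1,\qquad|j_K(x)|\le CK^4e^{K^2/2}(1+|x|)^{-3},$$
the last by three integrations by parts. The even function $f=(1-\eta)j_K+\eta(1+|x|)^{-3}$ has integral 1. Set
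$$r(x)=-2\psi_0\,\mathrm{sgn}(x)\int_{|x|}^\infty f,\qquad g_L(x)=\frac{\psi(x/L)+r(x)}L .$$
The jumps at zero cancel, so $g_L$ is bounded and Lipschitz.

Since $K^8e^{K^2}=o(L)$, we have $r(x)^2\le o(L)(1+|x|)^{-4}$. Use $(\psi+r)^2\le(1+\eta)\psi^2+(1+1/\eta)r^2$. For large $L$, the term in $r^2$ is absorbed by the part $4\psi_0\eta L^{-1}(1+|x|)^{-3}$ of $2g_L'$. Therefore (2.1.1) gives
$$\Delta_L(u)\ge\frac{4\psi_0(1-\eta)}L\,KJ(Ku)+\frac1{L^2}E_u\Psi(X/L).\tag{2.4.2}$$

The first term is nonnegative. For $|u|\le L$, we have $E_u\Psi(X/L)\ge2a-C\bar\Phi(\eta L)\ge a$. For $|u|>L$, the second term is at least $-CL^{-2}P_u(|X|\le2L)\ge-b/u^2$. This proves (2.4.1).

Finally, $\int KJ(Ku)\,dG_A$ equals $KJ(0)$ if $A=0$ and tends to $(2\pi A)^{-1/2}$ if $A>0$. The second term of (2.4.2) is everywhere at least $-b/L^2$. Taking $\eta$ small proves the last assertion. Q.E.D.

### 2.5 A large saving with only the leading coordinate at risk.

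**Theorem.** *Let $\varepsilon>0$. For all large $p$ there is a minimax estimator, not depending on $A$, with $\gamma_i(\theta)>0$ for every $\theta$ and every non-leading $i$. For each fixed $A\ge0$ and all large $p$, its average saving is at least*
$$(1-\varepsilon)\,p\,V_A\big(\sqrt{2(1+A)\ell}\,\big).$$

**Proof.** Take $g_L$ from section 2.4, with a small $\eta<\frac12$ in place of $\varepsilon$. Define
$$L_i=\big\lceil(1+\eta)\max(\sqrt{2\ell},\|X_{-i}\|_\infty)\big\rceil,\qquad\delta_i=X_i-g_{L_i}(X_i).$$
Since $L_i$ is independent of $X_i$, we have $\gamma_i=E\Delta_{L_i}(\theta_i)$.

Suppose $i$ is not leading, so that $|\theta_j|=M$ for some $j\ne i$. Then $P(L_i<M)$ is zero if $M\le\sqrt{2\ell}$, and is at most $e^{-\eta^2M^2/8}$ otherwise. Also $L_i\le2(\sqrt{2\ell}+M)$ with probability tending to one, uniformly in $\theta$. By (2.4.1), for large $p$,
$$\gamma_i\ge\frac a{8(\sqrt{2\ell}+M)^2}-bP(L_i<M)\ge\frac c{\ell+M^2}.$$
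For a leading coordinate, $\gamma_i\ge0$ if $M\le\sqrt{2\ell}$, and $\gamma_i\ge-b/M^2$ otherwise. Hence $\Gamma>0$ everywhere once $p$ is large.

Under the prior, $L_i$ is independent of $\theta_i$, and $L_i/\sqrt{2(1+A)\ell}\to1+\eta$ in probability. The average saving is at least $(1-\eta)\,p\,EV_A(L_1)$, which suffices for small $\eta$. Q.E.D.

Section 4 will show that this saving is asymptotically optimal.

## SECTION 3
## HIDING LARGE MEANS IN A NORMAL SAMPLE

### 3.1 The exponent.

Put $\sigma^2=1+A$ and $s^2=1+2A$, and let $m$ be the $N(0,\sigma^2)$ density. For a prior $\nu$ on the line, write
$$f_\nu=\nu*\phi,\qquad H^2(\nu)=\int(\sqrt{f_\nu}-\sqrt m)^2 .$$
A sample of size $p$ cannot distinguish $\nu$ from $G_A$ if $pH^2(\nu)$ is small. We shall show that the largest mass such a prior can place near $t\sqrt\ell$ is $p^{-B_A(t)+o(1)}$, where
$$B_A(t)=\begin{cases}
\dfrac{t^2}{2A},&0\le t\le t_1,\\[2mm]
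\dfrac{t^2}{2A}-\lambda\displaystyle\int_{t_1}^t\sqrt{y^2-t_1^2}\,dy,&t_1\le t\le t_2,\\[3mm]
\dfrac12+\dfrac{t^2}{2s^2},&t_2\le t\le t_3,\\[2mm]
1-\dfrac{(t_4-t)^2}2,&t_3\le t\le t_4 .
\end{cases}\tag{3.1.1}$$
Here
$$\lambda=\frac{\sigma^2}{As},\quad\rho_0=\operatorname{artanh}\frac1s,\quad t_1=(\lambda\rho_0)^{-1/2},\quad t_2=t_1\cosh\rho_0,\quad t_3=\frac{s^2}{\sigma\sqrt2},\quad t_4=\sigma\sqrt2 .$$
Since $\rho_0>1/s$, we have $t_2^2=s^3/(2\sigma^2\rho_0)<t_3^2$. For $A=0$ we set $t_1=t_2=0$ and use only the last two lines of (3.1.1).

For $A>0$, both directions of the proof use one function of a complex variable. Complex methods for bounding functionals of a mixing distribution also appear in [16].

Write a point of the closed upper half plane as $z=z_1+iz_2=t_1\cosh\zeta$, where $\zeta=\rho+i\omega$, $\rho\ge0$ and $0\le\omega\le\pi$. Put
$$F(z)=\frac{z^2}{2A}-\frac{\lambda t_1^2}4(\sinh2\zeta-2\zeta),\qquad q(z)=\frac12+\frac{z_1^2}{2s^2}+\frac{z_2^2}2 .$$
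Let $h=\operatorname{Re}F$, extended to the plane by $h(\bar z)=h(z)$.

**Lemma.** *Let $A>0$.*

*(a) For real $t$, $h(t)\le t^2/2A$. For $|t|\le t_2$, $h(t)=B_A(|t|)$.*

*(b) We have $h\le q$ everywhere, with equality on the ellipse $\rho=\rho_0$, whose real vertices are $\pm t_2$.*

*(c) We have $h(z)=-\frac\alpha2\operatorname{Re}z^2+\frac{\lambda t_1^2}2\int\log|z-y|\,d\pi(y)+\text{const}$. Here $\alpha=\lambda-1/A\in(0,1)$, and $\pi$ is the semicircle law on $[-t_1,t_1]$.*

**Proof.** We have $F'(z)=z/A-\lambda\sqrt{z^2-t_1^2}$, which gives (a). Part (c) follows from $\int(z-y)^{-1}d\pi(y)=2t_1^{-2}(z-\sqrt{z^2-t_1^2})$ and $1<s<\sigma^2$.

For (b), note that $\cosh2\rho_0=\sigma^2/A$ and $\sinh2\rho_0=s/A$. Thus
$$q-h=\frac12+\frac{\lambda\,(|z|^2-\cosh2\rho_0\operatorname{Re}z^2)}{2\sinh2\rho_0}+\frac{\lambda t_1^2}4(\sinh2\rho\cos2\omega-2\rho).$$
Substitute $|z|^2=\frac12t_1^2(\cosh2\rho+\cos2\omega)$, $\operatorname{Re}z^2=\frac12t_1^2(1+\cosh2\rho\cos2\omega)$ and $\lambda t_1^2\rho_0=1$. With $x=2(\rho-\rho_0)\ge-2\rho_0$, we obtain
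$$q-h=\frac{\lambda t_1^2}{4\sinh2\rho_0}\Big[\cosh(2\rho_0+x)-\cosh2\rho_0-x\sinh2\rho_0-(\cosh x-1)\cos2\omega\Big].$$
The bracket vanishes at $x=0$ and is smallest when $\cos2\omega=1$. Its derivative in $x$ is then $\sinh(2\rho_0+x)-\sinh2\rho_0-\sinh x$. Because $\sinh$ is superadditive on $[0,\infty)$, this is nonnegative for $x\ge0$ and nonpositive for $-2\rho_0\le x\le0$. Q.E.D.

Part (b) shows that the two expressions for $B_A(t_2)$ agree. On $[t_1,t_2]$ we have $B_A'(t)\ge t(1/A-\lambda/s)=t/s^2$. So $B_A$ is continuous and strictly increasing. Its range is $[0,1]$ if $A>0$, and $[\frac12,1]$ if $A=0$.

### 3.2 Priors which cannot be detected.

**Lemma.** *Let $0<t<t_4$, $\beta>B_A(t)$ and $L=t\sqrt\ell$. There is $c>0$ such that, for large $p$, some prior $\nu$ satisfies $\nu(du)\ge p^{-\beta}du$ on $[-L,L]$ and $H^2(\nu)\le p^{-1-c}$.*

**Proof.** For $1\le r\le2$, a Gaussian integration gives
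$$\int\phi(x-u)^r\,m(x)^{1-r}dx=C_r\exp\frac{r(r-1)u^2}{2(1+rA)}.\tag{3.2.1}$$

*Case $t\ge t_2$.* Mix $G_A$ with the uniform law on $[-L,L]$, giving the latter weight $\epsilon=2Lp^{-\beta}$. The inequality $(\sqrt{1+y}-1)^2\le|y|^r$, Jensen's inequality and (3.2.1) show that
$$H^2(\nu)\le C\epsilon^r\exp\frac{r(r-1)L^2}{2(1+rA)}.\tag{3.2.2}$$
This is small enough provided
$$\beta>\frac1r+\frac{(r-1)t^2}{2(1+rA)}.$$
If $t\le t_3$, take $r=2$. If $t\ge t_3$, take $1/r=\sigma t/\sqrt2-A\in[\frac12,1]$. In each case the right side equals $B_A(t)$.

*Case $t<t_2$, so that $A>0$.* The function $F$ is real on $[t_1,\infty)$ and has imaginary part $\lambda t_1^2\pi/2$ on $(-\infty,-t_1]$. Choose $N\in[\ell,\ell+C]$ so that $N\lambda t_1^2/4$ is an integer. Then $e^{-NF}$ is positive on both rays.

Fix $0<\varepsilon<\beta-B_A(t)$. Let $\mu$ be the signed measure with density
$$p^{-\varepsilon}\operatorname{Re}e^{-NF(u/\sqrt\ell)},\qquad|u|\le t_2\sqrt\ell .$$
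For $|u|\le t_1\sqrt\ell$, this density has modulus at most $p^{-\varepsilon}e^{-u^2/2A}$, which is less than half the density of $G_A$. On the rest of its support it is positive. So $G_A+\mu$ is a positive measure. By part (a) of the lemma of section 3.1, its density on $[-L,L]$ is at least $c\,p^{-\varepsilon-B_A(t)}$.

Let $\mathcal E$ be the upper half of the ellipse $\rho=\rho_0$, run from $-t_2$ to $t_2$. By Cauchy's theorem,
$$(\mu*\phi)(x)=p^{-\varepsilon}\sqrt\ell\,\operatorname{Re}\int_{\mathcal E}\phi(x-\sqrt\ell z)e^{-NF(z)}dz .$$
By (3.2.1), the norm of $\phi(\cdot-\sqrt\ell z)$ in $L^2(dx/m)$ is $Cp^{q(z)-1/2}$. On $\mathcal E$, part (b) of the same lemma gives $|e^{-NF}|\le p^{-q}$. Minkowski's inequality now yields
$$\int(\mu*\phi)^2/m\le C\ell\,p^{-1-2\varepsilon}.$$
By Cauchy–Schwarz, $\mu(\mathbb R)^2$ obeys the same bound. Take $\nu=(G_A+\mu)/(1+\mu(\mathbb R))$ and use $H^2(\nu)\le\int(f_\nu-m)^2/m$. Q.E.D.

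### 3.3 Priors which can be detected.

**Lemma.** *Let $0<t<t_4$ and $\beta<B_A(t)$. There is $c>0$ such that, for large $p$, every prior with $\nu(|u|>t\sqrt\ell)\ge p^{-\beta}$ has $H^2(\nu)\ge p^{-1+c}$.*

**Proof.** It suffices to show that, along any subsequence with $H^2(\nu)\le p^{-1+o(1)}$,
$$\nu(|u|\ge t\sqrt\ell)\le p^{-B_A(t)+o(1)}.\tag{3.3.1}$$
We shall use the following inequality for bounded $f$, obtained by factoring $f_\nu-m$:
$$\Big|\int f\,(f_\nu-m)\Big|\le2H(\nu)\Big(\int f^2m\Big)^{1/2}+H^2(\nu)\|f\|_\infty.\tag{3.3.2}$$

*Step 1: $t\ge t_3$.* Put $x_0=t_4\sqrt\ell$ and $E=\{|x|>x_0-1\}$. Then $\int_Em\le p^{-1+o(1)}$, and by (3.3.2) the same bound holds for $\int_Ef_\nu$. For $|u|\ge t\sqrt\ell$,
$$P_u(E)\ge\bar\Phi((t_4-t)\sqrt\ell)=p^{-(t_4-t)^2/2+o(1)}.$$
This proves (3.3.1) for $t\ge t_3$. Since $\bar\Phi(y-1)\ge\phi(y)$ for all $y$, we also obtain
$$\int\phi(x_0-|u|)\,d\nu(u)\le p^{-1+o(1)}.\tag{3.3.3}$$
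In particular, (3.3.3) holds for $\nu=G_A$.

*Step 2: $A=0$ and $t<t_3$.* Take $E=\{|x|>2t\sqrt\ell\}$. By (3.3.2), $\int_E(f_\nu-m)\le p^{-1/2-t^2+o(1)}$. The difference $P_u(E)-P_0(E)$ is nonnegative for all $u$, and is at least $p^{-t^2/2+o(1)}$ for $|u|\ge t\sqrt\ell$. This gives (3.3.1).

*Step 3: a nonnegative test function when $A>0$ and $t<t_3$.* Fix $t_0\in[t,t_3]$ and $\varepsilon>0$. For $\kappa>0$ put
$$\tilde h(z)=\kappa^2h(z/\kappa)-\tfrac12(\kappa^2-1)^+ .$$
By section 3.1, $\tilde h\le q$ on the plane and $\tilde h(y)\le y^2/2A$ on the real line. Choose $\kappa$ as follows.

- If $t_0\le t_1$, take $\kappa$ slightly below $t_0/t_1$.
- If $t_1<t_0\le t_2$, take $\kappa=1$.
- If $t_0>t_2$, take $\kappa=t_0/t_2$.

In each case $t_0>\kappa t_1$ and $\tilde h(\pm t_0)>B_A(t_0)-\varepsilon$.

By part (c) of the lemma of section 3.1,
$$\tilde h(z)=-\tfrac\alpha2\operatorname{Re}z^2+2c_1U(z)+c_2,\qquad U(z)=\int\log|z-y|\,d\tilde\pi(y),$$
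where $c_1>0$, $c_2$ is real, and $\tilde\pi$ is the semicircle law on $[-\kappa t_1,\kappa t_1]$. Let $n=\lfloor c_1\ell\rfloor$, let $y_j$ be the $j/n$ quantile of $\tilde\pi$, and define
$$P(\sqrt\ell z)=e^{\ell(c_2-\alpha z^2/2)}\prod_{j=1}^n(z-y_j)^2 .$$
Then $P$ is entire, and $P\ge0$ on the real line.

The average $n^{-1}\sum_j\log|z-y_j|$ tends to $U(z)$ uniformly on compact sets disjoint from the support of $\tilde\pi$. It is also at most $U(z)+o(1)$ uniformly on the whole plane. To see this, replace the logarithm by $\log\max(|z-y|,\eta)$. This function is Lipschitz in $y$ uniformly in $z$, and the replacement changes $U$ by $O(\eta)$.

As $U$ is bounded below, it follows that
$$|P(\sqrt\ell z)|\le p^{\tilde h(z)+o(1)}\quad\text{uniformly in }z.\tag{3.3.4}$$
Also, for large $p$ and real $y$ in fixed neighborhoods of $\pm t_0$,
$$P(\sqrt\ell y)\ge p^{B_A(t_0)-2\varepsilon}.\tag{3.3.5}$$

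*Step 4: an unbiased estimator of $P$.* Let $Y,Y'$ be independent standard normal variables, and put $f(x)=EP(x+iY)$. The expectation exists because $\alpha<1$. The mean value property gives
$$E_uf(X)=EP(u+Y'+iY)=P(u).$$
Shifting the contour shows that, for any real $x'$,
$$f(x)=(2\pi)^{-1/2}\int P(x'+iy)\,e^{(x'+iy-x)^2/2}\,dy .$$
Take $x'=xs^2/2\sigma^2$, for which $x'^2/2s^2+(x'-x)^2/2=x^2/4\sigma^2$. On $|y|\le C\sqrt\ell$, apply (3.3.4) with $\tilde h\le q$. On the remainder, apply it with $\tilde h(z)-z_2^2/2\le-(1-\alpha)z_2^2/4$, which holds for large $|z_2|$ uniformly in $z_1$. The result is
$$|f(x)|\le p^{1/2+o(1)}e^{x^2/4\sigma^2}\quad\text{uniformly in }x.\tag{3.3.6}$$

*Step 5: truncation.* Let $\tilde f=f\,1_{[-x_0,x_0]}$. By (3.3.6), both $\|\tilde f\|_\infty$ and $\int\tilde f^2m$ are at most $p^{1+o(1)}$. Hence (3.3.2) gives $|\int\tilde f(f_\nu-m)|\le p^{o(1)}$.

The concave quadratic $x^2/4\sigma^2-(x-u)^2/2$ has its maximum in $[-x_0,x_0]$ exactly when $|u|\le t_3\sqrt\ell$. In that case, integrate (3.3.6) against $\phi(x-u)$ over the complement of this interval. Otherwise integrate over the interval itself. Either way the Gaussian integral is bounded by a constant times the larger endpoint value, so
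$$\big|E_u\tilde f-P(u)1\{|u|\le t_3\sqrt\ell\}\big|\le p^{1+o(1)}\phi(x_0-|u|).$$
Integrate this against $\nu$ and against $G_A$, and use (3.3.3). We find
$$\int_{|u|\le t_3\sqrt\ell}P\,d\nu\le\int_{|u|\le t_3\sqrt\ell}P\,dG_A+p^{o(1)}\le p^{o(1)},$$
the last step because $P(u)\le p^{o(1)}e^{u^2/2A}$.

By (3.3.5), the neighborhoods of $\pm t_0$, intersected with $[-t_3,t_3]$ and scaled by $\sqrt\ell$, have $\nu$-mass at most $p^{-B_A(t)+3\varepsilon}$. Finitely many such neighborhoods cover $t\le|y|\le t_3$, and Step 1 handles $|y|\ge t_3$. This proves (3.3.1). Q.E.D.

## SECTION 4
## THE LARGEST SAVING WHEN AT MOST $k$ COORDINATES ARE HARMED

### 4.1 The result.

Let $S_A(p,k)$ be the supremum of the average saving over all estimators that harm at most $k$ coordinates. By translation, $S_0(p,k)$ is also the supremum of their saving at any prescribed point.

**Theorem.** *Fix $A\ge0$, and let $p\to\infty$ with integers $1\le k\le p$.*

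*(a) Suppose $k=p^{1-\beta+o(1)}$, where $0<\beta\le1$ if $A>0$, and $\frac12<\beta\le1$ if $A=0$. Let $\tau$ solve $B_A(\tau)=\beta$. Then*
$$S_A(p,k)\sim\frac{8p}{\tau\sqrt{2\pi A\log p}}\quad(A>0),\qquad 
S_0(p,k)\sim\frac{2\sqrt2}{\pi\tau}\,p\sqrt{\frac{\log\log p}{\log p}} .\tag{4.1.1}$$

*(b) If $k=p^{1-\beta+o(1)}$ with $0\le\beta<\frac12$, then $S_0(p,k)\sim p$.*

*(c) If $k=o(\sqrt p)$, then $S_0(p,k)=o(p)$. If $A>0$ and $k=o(p)$, then $S_A(p,k)=o(p)$.*

*All three statements remain true when the supremum is restricted to minimax estimators.*

Both expressions in (4.1.1) are asymptotic to $pV_A(\tau\sqrt\ell)$. For $k=1$ we have $\tau=\sqrt{2(1+A)}$, which gives statement (ii) of section 1. The proof occupies the next two subsections.

### 4.2 Proof of the upper bounds.

**Lemma.** *Suppose $L\to\infty$, and there are priors $\nu$ with $\nu(du)\ge L^{20}(k/p)\,du$ on $[-L,L]$ and $pH^2(\nu)\le L^{-40}$. Then $S_A(p,k)\le(1+o(1))\,pV_A(L)$.*

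**Proof.** Let $\delta$ harm at most $k$ coordinates, and let $d_i$ be the projection of $\delta_i$ onto $[-L,L]$. When $|\theta_i|\le L$, the loss of $d_i$ is at most that of $\delta_i$, and at most $4L^2$.

Write $r_i^\nu(u)$ for the risk of $d_i$ when $\theta_i=u$ and the other means are drawn independently from $\nu$. Write $r_i(u)$ for the same risk with $G_A$ in place of $\nu$. For $|u|\le L$,
$$r_i^\nu(u)\le1+4L^2P_\nu(\delta\text{ harms }i\mid\theta_i=u),\qquad|r_i(u)-r_i^\nu(u)|\le4L^{-18}.$$
The second inequality holds because the two laws of $X_{-i}$ are within $\sqrt p\,H(\nu)$ in total variation.

Since $\sum_iP_\nu(\delta\text{ harms }i)\le k$, the lower bound on $\nu$ gives
$$\frac1p\sum_i\int_{-L}^L(r_i-1)^+du\le4L^{-18}+8L^{-17}\le L^{-16}.$$
Thus the integral is at most $L^{-14}$ for all but $pL^{-2}$ of the indices.

Differentiation under the expectation shows that $|r_i'|\le8L^2$ on $[-L,L]$. A value of $r_i$ above $1+L^{-3}$ would therefore make the integral at least $L^{-8}/16$. So for each non-exceptional index, $r_i\le1+L^{-3}$ throughout $[-L,L]$.

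For such an index, average $d_i$ over $X_{-i}$ drawn from $m^{p-1}$. By Jensen's inequality, the resulting scalar estimator has saving $\Delta_i\ge1-r_i$. It therefore meets the hypotheses of section 2.3, and
$$\int\gamma_i\,dG_A^{\,p}\le\int_{|u|\le\sqrt L}\Delta_i^+\,dG_A+G_A(|u|>\sqrt L)\le(1+o(1))V_A(L).$$
Each exceptional index contributes at most 1, and $L^{-2}=o(V_A(L))$. Q.E.D.

For the upper bound in (a), take $0<t<\tau$ and $L=t\sqrt\ell$. Apply section 3.2 with an exponent strictly between $B_A(t)$ and $\beta$. The hypotheses of the lemma then hold, and we let $t\uparrow\tau$.

For (c), let $L\to\infty$ sufficiently slowly. If $A>0$, take $\nu=G_A$. If $A=0$, take the mixture in (3.2.2) with $\epsilon=2L^{21}k/p$ and $r=2$.

The upper bound in (b) is simply $\Gamma\le p$.

### 4.3 Minimax estimators which attain the bounds.

For $\beta=1$ the lower bound is the theorem of section 2.5. Since $S_0$ increases with $k$, the case $\beta=0$ of (b) follows from the other cases. So let $0<\beta<1$, and fix a small $\varepsilon>0$. We shall modify $X_i$ only when the other observations indicate that few means exceed a level $L$.

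*The scalar rule.* In case (a), take $\tau<t<t_4$ and $L=t\sqrt\ell$, and let $g=g_L$ be the function of section 2.4.

In case (b), take $L=\frac12$ and $g(x)=x1\{|x|\le T\}$, with $T$ a large constant. As $T\to\infty$, the saving of $X-g(X)$ tends to $1-u^2$ uniformly on $[-\frac12,\frac12]$. For fixed $T$ it decays faster than any power of $|u|$.

In both cases, for some $b$ independent of $p$, the saving $\Delta$ satisfies
$$\Delta\ge0\ \text{ on }[-L,L],\qquad\Delta(u)\ge-b/u^2\ge-4b\ \text{ elsewhere}.\tag{4.3.1}$$
Moreover $\int\Delta\,dG_A$ is at least $(1-\varepsilon)V_A(L)$ in case (a), and at least $1-\varepsilon$ in case (b).

*The test.* Let $\mathcal C$ be the convex set of densities $f_\nu$ with $\nu(|u|>L)\ge k/p$. For some $c>0$, all its members have $H^2(\nu)\ge\eta:=p^{-1+c}$. In case (a) this is section 3.3. In case (b) it follows from
$$2H(\nu)\ge\int_{|x|>1}(f_\nu-m)\ge c'k/p$$
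for some $c'>0$, together with $\beta<\frac12$.

We need a test against $\mathcal C$ of Le Cam's type [15], valid when only the *average* density of the observations belongs to $\mathcal C$. For measurable $|w|\le1$ put
$$\Lambda(w,f)=2\int w(f-m)-\int w^2(f+m).$$
For each $f\in\mathcal C$, we have $\max_w\Lambda(w,f)=\int(f-m)^2/(f+m)\ge\eta$.

The set of such $w$ is convex and weakly compact in $L^2(m)$. The function $\Lambda$ is concave and norm continuous in $w$, hence weakly upper semicontinuous, and it is affine in $f$. Under these conditions the minimax theorem [10] permits exchanging the maximum over $w$ with the infimum over $f$. So a single $w$ satisfies $\Lambda(w,f)\ge\eta$ for all $f\in\mathcal C$.

Put $n=p-1$ and $v=\int w^2m$. Say that $X_{-i}$ *passes* if
$$\sum_{j\ne i}\Big(w(X_j)-\int wm\Big)\le\frac{n(\eta+v)}4 .\tag{4.3.2}$$
Under the prior $G_A$, Chebyshev's inequality bounds the probability of failing by $16/(n\eta)\to0$.

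Suppose instead that $\theta$ is fixed and at least $k$ of the $|\theta_j|$, $j\ne i$, exceed $L$. Then the average $f$ of the densities of the $X_j$, $j\ne i$, lies in $\mathcal C$. Put $v_f=\int w^2f$. The left side of (4.3.2) has mean at least $n(\eta+v+v_f)/2$ and variance at most $nv_f$. Passing requires a downward deviation of at least $n(\eta+v_f)/4$. By Bernstein's inequality, for large $p$,
$$P_\theta(X_{-i}\text{ passes})\le e^{-n\eta/40}\le\ell^{-3}.\tag{4.3.3}$$

*The estimator.* Let $W_i$ indicate that $X_{-i}$ passes and $\|X_{-i}\|_\infty\le\ell$. With $\delta^0$ as in (2.2.1), define
$$\delta_i^1=X_i-W_i\,g(X_i),\qquad\delta=(1-\varepsilon)\delta^1+\varepsilon\delta^0 .$$
Independence gives $\gamma_i^1=E(W_i)\Delta(\theta_i)$. Convexity of the loss gives $\gamma_i\ge(1-\varepsilon)\gamma_i^1+\varepsilon\gamma_i^0$.

Write $R=\ell+M^2$. We claim:

1. $\gamma_i^1\ge0$ if $|\theta_i|\le L$.
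2. $\gamma_i^1\ge-C\ell^2/R$ for every $i$.
3. If more than $k$ of the $|\theta_j|$ exceed $L$, then $\gamma_i^1\ge-C/(\ell R)$ for every non-leading $i$.

Claim 1 is immediate from (4.3.1). If $M\le2\ell$, then $R\le5\ell^2$, and claims 2 and 3 follow from (4.3.1) and (4.3.3). If $M>2\ell$, a leading coordinate has $\gamma_i^1\ge-b/M^2$. Every other coordinate has $EW_i\le e^{-M^2/8}$, because $X_{-i}$ then contains an observation with mean $\pm M$. Claims 2 and 3 follow again.

We now combine these claims with (2.2.2). In what follows $p$ is large, independently of $\theta$.

Suppose at most $k$ of the $|\theta_j|$ exceed $L$. By claim 1, only these coordinates and the leading one can be harmed. The leading one is among them unless there are none, so at most $k$ are harmed. By claims 1 and 2,
$$\Gamma\ge(\varepsilon cp-Ck\ell^2)/R>0 .$$

Suppose more than $k$ exceed $L$. By claim 3, only a leading coordinate can be harmed. By claims 2 and 3,
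$$\Gamma\ge(\varepsilon cp-Cp/\ell-C\ell^2)/R>0 .$$

Hence $\delta$ is minimax and harms at most $k$ coordinates.

Under the prior, $W_i$ is independent of $\theta_i$ and $EW_i\to1$. The average saving of $\delta$ is therefore at least $(1-\varepsilon-o(1))\,p\int\Delta\,dG_A$. Let $\varepsilon\downarrow0$ and, in case (a), $t\downarrow\tau$. This completes the proof of the theorem of section 4.1. Q.E.D.

### 4.4 Practical meaning of the results.

With no restriction on harm, the Bayes saving under $G_A$, $A>0$, is $p/(1+A)$. By part (c) of the theorem, any procedure that keeps a fixed share of this saving must, at some $\theta$, harm a fixed share of the coordinates.

The cost of harming fewer is only logarithmic, however. For $0<\beta\le B_A(t_1)$, formula (4.1.1) reads
$$S_A(p,k)\sim\frac{4p}{A\sqrt{\pi\log(p/k)}} .$$
Reducing $k$ from $p^{0.99}$ all the way to 1 changes the optimal saving by just a constant factor. For $A=1$, the phases of (3.1.1) change at about $\beta=0.66$, $0.83$ and $0.875$.

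These formulas converge slowly and should not be used as approximations for moderate $p$. Likewise, the constants in (2.2.1) were chosen to keep the proof short, and that estimator's saving per coordinate is small.

Several questions remain open. We have not found the exact saving for $A=0$ with $k=p^{1/2+o(1)}$, or for $A>0$ with $k=p^{1-o(1)}$. The estimator of section 4.3 depends on $A$, whereas that of section 2.5 does not. Finally, all our constructions use the independence of $X_i$ and $X_{-i}$. They therefore do not cover correlated regression coefficients, for which harm to a single large coefficient is discussed in [1, section 3.5].
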